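\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\title{Nearly optimal guarantees for generators trained on a characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative network can be fitted to a black-box characteristic function by matching it at $m$ random frequencies. For ReLU networks of width $w$ and depth $h$, Br\"uck's bound on the resulting Maximum Mean Discrepancy decays like $1/(w\sqrt h)$ and, at best, like $m^{-1/4}$. It requires an entropy condition and a boundedness condition. We add a logarithmic penalty to the loss and prove a bound that needs neither condition and holds for all targets simultaneously. For targets with a logarithmic moment and the usual kernels and inputs, the two rates become $1/(wh)$ and $m^{-1/2}$ up to logarithms. We also determine the price of training on a fixed sample of inputs. Lower bounds show that all three rates are optimal up to logarithms.
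\end{abstract}

KEYWORDS: Characteristic function, generative modeling, random frequencies, optimal rates

\section{Introduction}

Many probability laws are specified through their Fourier transform, and drawing samples from them is hard once the dimension rules out numerical inversion. Br\"uck \cite{brueck} proposed to train a neural network $N_\theta$ so that the empirical characteristic function of $n$ outputs matches the target $\Phi_P$ at $m$ random frequencies. His main result, \cite[Theorem 3.2]{brueck}, concerns the Maximum Mean Discrepancy (MMD) between $P$ and the law generated by a minimizer of this loss. At a fixed confidence level, the stated bound has the order
\begin{equation}\label{old}
 \frac{\sqrt d}{w\sqrt h}+\frac{\sqrt{1+f(m)}}{m^{1/4}}+\frac1{\sqrt n},
\end{equation}
where $d$ is the dimension and $f(m)$ bounds an entropy integral of the model. It is assumed that $f(m)=o(\sqrt m)$ and that certain sets of almost optimal parameters are bounded.

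The first term of \eqref{old} is due to Yang, Li and Wang \cite{ylw}, and we know of no better general approximation rate in MMD. The second comes from an additive bound on the squared MMD. Uniform bounds for random Fourier features \cite{ss} also lead to $m^{-1/4}$, and only on bounded sets. Faster rates require multiplicative comparisons. These are available for classes of small Rademacher complexity, at the price of several logarithms \cite{sst}. For finite Fourier and Hadamard matrices, Burstein, Iosevich and Krause \cite{bik} recently obtained them with fewer logarithms by entropic descent. Neither result applies directly to generators with unbounded outputs. The third term is taken from \cite{briol}, whereas the earlier analysis in \cite{drg} involves the complexity of the network and bounds the squared MMD additively. Related procedures fit generators to random Fourier moments of data \cite{sj}, or mixture densities to a characteristic function on a grid \cite{de}.

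\medskip
\textbf{Contribution:} For a penalized version of the loss in \cite{brueck}, we prove a guarantee without conditions on the target, the entropy of the model or the size of the weights. Up to logarithms, it improves $m^{-1/4}$ to $m^{-1/2}$ and $h^{-1/2}$ to $h^{-1}$ when the target has a logarithmic moment. The term in $m$ does not depend on the network. The term in $n$ disappears if the loss is averaged over the inputs. For fixed inputs it is $wh/\sqrt n$ up to a logarithm, and we show that it cannot be $1/\sqrt n$. Each rate comes with a nearly matching lower bound.
\medskip

The moment condition is mild enough for the L\'evy processes that motivate the method. An infinitely divisible law satisfies it whenever the large jumps do \cite[Theorem 25.3]{sato}, so all $\alpha$-stable laws are covered.

Our proofs borrow several ideas. We extend the descent argument of \cite{bik} to measures on $\R^d$ by PAC-Bayesian smoothing, in the spirit of \cite{ac}. Counting sign patterns and extracting digits from real weights go back to \cite{gj,bmm,bhlm}. Combining digit extraction with piecewise linear interpolation follows \cite{yarotsky,syz}. Random atoms are chosen by Maurey's empirical method, as in \cite{ylw}.

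Section \ref{sec:gen} introduces the penalized loss, Section \ref{sec:upper} states the guarantee, and Section \ref{sec:lower} gives the lower bounds. Open questions are collected in Section \ref{sec:end}. The two theorems are proved in the supplementary material.

\section{Construction of the penalized generator}\label{sec:gen}

We write $\|\cdot\|$ for the maximum norm and $\log_+=\max\{\log,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. The generator is a network $N_\theta:\R^{d'}\to\R^d$ with $\theta\in\R^p$ and random input $Z\sim P_Z$. Let $P_\theta$ be the law of $N_\theta(Z)$. For i.i.d.\ inputs $Z_1,\dots,Z_n$, let $P_{\theta,n}$ be the empirical law of $Y_i=N_\theta(Z_i)$.

\begin{ass}\label{a1}
The network is fully connected, with ReLU activation and $h\ge2$ hidden layers, each of width $w\ge7d+1$. The law $P_Z$ is absolutely continuous. The kernel is $k(x,y)=\E[e^{iW^\top(x-y)}]$ for a symmetric random vector $W$ with support $\R^d$.
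\end{ass}

This assumption is in force throughout. Note that $p\ge w^2h/2$, and that $p\le2w^2h$ if $d'\le w$.

\subsection{MMD metrics and sampled frequencies}

Let $W_1,\dots,W_m$ be i.i.d.\ copies of $W$. The MMD \cite{sri} and its sampled version are given by
\begin{align*}
 \mmd_k^2(P,Q)&=\E|\Phi_P(W)-\Phi_Q(W)|^2,\\
 \mmd_{k_m}^2(P,Q)&=\frac1m\sum_{l=1}^m|\Phi_P(W_l)-\Phi_Q(W_l)|^2 .
\end{align*}
Our upper bounds depend on the kernel only through
\[
 b(t)=\min\{b\ge e:\Prob(\|W\|_1>b)\le1/t\},\qquad \beta(t)=\log b(t).
\]
At a fixed bandwidth, $\beta(t)=O(\log(d\log t))$ for the Gaussian kernel and $\beta(t)=O(\log(dt))$ for the Laplace kernel.

\subsection{The loss function and its penalty}

The loss of \cite{brueck} is
\[
 L(\theta)=\frac1m\sum_{l=1}^m\Big(\frac1{n(n-1)}\sum_{j\ne j'}e^{iW_l^\top(Y_j-Y_{j'})}
 -\frac2n\Re\sum_{j}e^{-iW_l^\top Y_j}\Phi_P(W_l)\Big).
\]
Put $C_P=\E|\Phi_P(W)|^2>0$ and $\hat C_P=m^{-1}\sum_l|\Phi_P(W_l)|^2$. With $x=|\Phi_{P_{\theta,n}}(W_l)|^2$, the first term in the bracket equals $x-(1-x)/(n-1)$. Hence
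\begin{equation}\label{loss}
 0\le\mmd_{k_m}^2(P_{\theta,n},P)-L(\theta)-\hat C_P\le\frac1{n-1}.
\end{equation}
A \emph{$\delta$-minimizer} of a function is a point where its value is within $\delta$ of the infimum. A small value of $L$ alone guarantees nothing, for two reasons.

\begin{prop}\label{fail}
For every $P$, $m$ and $n\ge2$, the following hold almost surely.
\begin{enumerate}
\item If $W$ has a density, then for every $\delta>0$ some $\delta$-minimizer $\theta$ of $L$ has $\mmd_k^2(P_\theta,P)\ge C_P/2$. Moreover,
$\sup_\theta|\mmd_k^2(P_\theta,P)-\mmd_{k_m}^2(P_\theta,P)|\ge C_P$.
\item If $w^2h\ge192dn$, then every value of $L$ is attained by networks whose laws are arbitrarily close, in total variation, to any given point mass.
\end{enumerate}
\end{prop}

\begin{proof}
1. By Dirichlet's approximation theorem there are vectors $t_j$ with $\|t_j\|\to\infty$ and $e^{iW_l^\top t_j}\to1$ for all $l$. Add $t_j$ to the output bias of a network. In the limit, $L$ and $\mmd_{k_m}$ are unchanged. By the Riemann--Lebesgue lemma, $\mmd_k^2$ tends to $C_{P_\theta}+C_P$. For the first claim, start from a $\delta/2$-minimizer. For the second, start from a constant network $y$ with $\int k(y,x)P(dx)\ge C_P$, which exists because $\iint k\,dP\,dP=C_P$. The shifts then increase $\mmd_k^2$ by at least $2C_P$ in the limit.

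2. Take a function of the first input coordinate that is constant except for $n$ narrow spikes reaching $Y_1,\dots,Y_n$ at the training inputs. It has $3n$ breakpoints, so it is a network by Fact (F) in Section \ref{app:approx}.
\end{proof}

\begin{rem}
The extra hypotheses of \cite[Theorem 3.2]{brueck} exclude these examples, but they cannot be met on the parameter set $\R^p$. Every ReLU network has parametrizations of arbitrarily large norm, which violates the boundedness condition. The entropy condition would force the supremum in part 1 to vanish as $m\to\infty$, by the proof of \cite[Lemma 1.3]{brueck}. Proposition \ref{fail} shows that the hypotheses cannot simply be deleted either.
\end{rem}

We therefore charge the generator for distant outputs. For $\lambda>0$, define
\[
 \pen(Q)=\int\min\{1,\lambda\log_+\|y\|\}\,Q(dy),\qquad
 L_\lambda(\theta)=L(\theta)+\pen(P_{\theta,n}).
\]
With $\ell(Q)=\int\log_+\|y\|\,Q(dy)$, we have $\pen(Q)\le\lambda\ell(Q)$. Even if $\ell(Q)=\infty$, the penalty tends to zero with $\lambda$.

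We also allow $n=\infty$, which stands for the loss averaged over the inputs,
\[
 L_\lambda(\theta)=\mmd_{k_m}^2(P_\theta,P)-\hat C_P+\pen(P_\theta).
\]
A fresh batch of any size $n\ge2$ estimates this without bias. It is thus the objective of stochastic gradient descent when the frequencies are kept and the inputs are redrawn at every step. It still uses only $m$ evaluations of $\Phi_P$. For $n=\infty$ we put $P_{\theta,n}=P_\theta$ and read all fractions with $n$ in the denominator as zero.

\section{Theoretical guarantees}\label{sec:upper}

The improvement in the depth, and no other part of the guarantee, needs the following condition. Gaussian and uniform inputs are admissible.

\begin{ass}\label{a2}
The first coordinate of $Z$ has a log-concave density, and $w\ge100d$.
\end{ass}

Put $A(P)=d/(w^2h)$ in general. If Assumption \ref{a2} holds, put instead
\[
 A(P)=\frac d{w^2h}\min\Big\{1,\ \frac{\ell(P)+\beta(w^2h^2)+\log(wh)}{h\log(w/d)}\Big\}.
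\]
For $\tau\in(0,1)$, let
\[
 \varepsilon_m=\frac{d\beta(m)\log m+\log(2/\tau)}m,\qquad
 \zeta_n=\frac{p\,(h\log n+\beta(n))+\log(2/\tau)}n .
\]

\begin{thm}\label{main}
Let $m\ge2$ and $2\le n\le\infty$.
\begin{enumerate}
\item Take $\lambda=\frac{d\log m}m+\frac{p\log n}n$. With probability at least $1-\tau$, simultaneously for all targets $P$, all $\delta\ge0$ and all $\delta$-minimizers $\hat\theta$ of $L_\lambda$,
\[
 \mmd_k^2(P_{\hat\theta},P)\le C\big(A(P)+\pen(P)+\varepsilon_m+\zeta_n+\delta\big).
\]
\item Take $\lambda=\frac{d\log m}m$ and fix $P$. With probability at least $1-\tau$, all $\delta$-minimizers $\hat\theta$ of $L_\lambda$ satisfy
\[
 \mmd_k^2(P_{\hat\theta,n},P)\le C\Big(A(P)+\pen(P)+\varepsilon_m+\frac{\log(2/\tau)}n+\delta\Big).
\]
\end{enumerate}
\end{thm}

The choice of $\lambda$ uses no knowledge of $P$ or $k$. Part 2 identifies a sampler for which the last term of \eqref{old} is valid: the trained network, fed with a uniformly chosen training input. Substituting the bounds on $\beta$ and $\pen$ gives the following rates.

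\begin{cor}
Let the kernel and the input be Gaussian, and let $\ell(P)<\infty$, $w\ge100d$, $h\le w$ and $m\ge16$. In part 1 of Theorem \ref{main},
\[
 \mmd_k(P_{\hat\theta},P)\le C'\Big(\frac1{wh}+\sqrt{\frac{\log m\,\log\log m}m}+wh\sqrt{\frac{\log n}n}+\sqrt\delta\Big),
\]
where $C'$ depends only on $d$, $d'$, $\tau$, $\ell(P)$ and the bandwidth. The third term is absent for $n=\infty$. For the sampler of part 2 it is replaced by $n^{-1/2}$.
\end{cor}

Thus accuracy $\epsilon$ costs $\epsilon^{-2}$ evaluations of $\Phi_P$ up to logarithms, however large the network is. The bound \eqref{old} asks for at least $\epsilon^{-4}$.

\begin{rem}
The theorem also applies to the unpenalized procedure. A minimizer $\hat\theta$ of $L$ is a $\delta$-minimizer of $L_\lambda$ with $\delta=\pen(P_{\hat\theta,n})\le\lambda n^{-1}\sum_i\log_+\|Y_i\|$. This quantity is observed during training. If the training outputs are of polynomial size, it costs at most one more logarithm.
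\end{rem}

\section{Lower bounds}\label{sec:lower}

Let $\mathcal P_R$ be the set of laws on $[0,R]^d$, and let $e_1$ be the first unit vector. The next condition holds for the Gaussian and Laplace kernels, with $\kappa$ depending only on the bandwidth.

\begin{ass}\label{a3}
For some $\kappa\ge1$, we have $|k(x,y)|\le1/t$ whenever $t\ge2$ and $\|x-y\|\ge t^\kappa$.
\end{ass}

\begin{thm}\label{lower}
There are absolute constants $C,c>0$ with the following properties.
\begin{enumerate}
\item Let Assumption \ref{a3} hold, $m\ge2$ and $R\ge m^{C\kappa}$. For any $m$ frequencies there are $P,Q\in\mathcal P_R$ whose characteristic functions agree at all of them, while
\[
 \mmd_k^2(P,Q)\ge c\min\{1,\ d\log(R)/m\}.
\]
Further, let $\hat P$ be any estimator based on the values of $\Phi_P$ at $m$ random frequencies whose joint law does not depend on $P$. Then $\sup_{P\in\mathcal P_R}\E[\mmd_k^2(\hat P,P)]\ge c/m$.
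\item Let Assumption \ref{a3} hold, $d'\le w$ and $R\ge(wh)^{C\kappa}$. Then some $P\in\mathcal P_R$ satisfies
\[
 \inf_\theta\mmd_k^2(P_\theta,P)\ge c\,\frac d{w^2h}\min\Big\{1,\ \frac{\log R}{h\log(wh)}\Big\}.
\]
\item Let Assumption \ref{a2} hold, $h\ge4$, $n$ be even and $\min\{n,wh\}\ge C$. Let $P=(\delta_0+\delta_{e_1})/2$. With probability at least $1/2$ there is a $\hat\theta$ that is a $\frac1{n-1}$-minimizer of $L$ and of every $L_\lambda$, for all choices of frequencies, and satisfies
\[
 \mmd_k^2(P_{\hat\theta},P)\ge c\,(1-k(0,e_1))\min\{1,\ w^2h^2/n\}.
\]
\end{enumerate}
\end{thm}

To compare this with Theorem \ref{main}, take a Gaussian or Laplace kernel and $d'\le w$, and let $R$ exceed a suitable fixed power of $mwh$. On $\mathcal P_R$, the terms in $m$ are then of order $d\log R\log m/m$, which exceeds the bound of part 1 by a factor $\log m$. Under Assumption \ref{a2}, the term $A(P)$ matches part 2 up to a factor $\log(wh)/\log(w/d)$. This factor is bounded if $w\ge\max\{d^2,h\}$. Letting $R$ grow in part 2 shows that the rate $d/(w^2h)$ of \cite{ylw} is optimal over unrestricted targets, so a quantity such as $\ell(P)$ must enter any improvement. Finally, $\zeta_n$ matches part 3 up to a factor $\log n$.

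\section{Conclusion and Discussion}\label{sec:end}

\subsection{Conclusion}

With a logarithmic penalty, matching a characteristic function at random frequencies has a finite sample guarantee for every target and for unrestricted weights. Under a logarithmic moment, the errors due to the architecture, the frequencies and a fixed input sample are $1/(wh)$, $1/\sqrt m$ and $wh/\sqrt n$ up to logarithms. None of these exponents can be improved in general.

\subsection{Discussion}

Logarithmic gaps remain in $m$ and $n$. The analogue of the factor $\log m$ is necessary for subsampled Walsh matrices \cite{bllmr}, but we do not decide whether it is needed for the Gaussian kernel. We have not optimized the constants or tested the penalty numerically. As in \cite{brueck}, the convergence of gradient descent is not addressed, although the optimization error now enters the bound through $\delta$.

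\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of Theorem \ref{main}}

Let $\varphi(x)=k(x,\cdot)$. This is a unit vector in the reproducing kernel Hilbert space $\mathcal H$, and $\mmd_k(P,Q)=\|\int\varphi\,d(P-Q)\|_{\mathcal H}$. Splitting according to whether $\|W\|_1\le b(t)$ gives
\begin{equation}\label{mod}
 \|\varphi(x)-\varphi(y)\|_{\mathcal H}^2=\E|e^{iW^\top(x-y)}-1|^2\le\frac5t
 \quad\text{if }\|x-y\|\le\frac1{b(t)\sqrt t}.
\end{equation}
We deduce the theorem from three estimates, which are proved in the subsections below.

\begin{lem}\label{key}
\begin{enumerate}
\item Let $\lambda\ge d\log(m)/m$. With probability at least $1-\tau$, all laws $P,Q$ on $\R^d$ satisfy
\[
 \mmd_k^2(P,Q)\le C\big(\mmd_{k_m}^2(P,Q)+\pen(P)+\pen(Q)+\varepsilon_m\big),
\]
and the same inequality with $k$ and $k_m$ exchanged.
\item Let $n<\infty$ and $\lambda\ge p\log(n)/n$. With probability at least $1-\tau$, all $\theta$ satisfy
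\begin{gather*}
 \pen(P_\theta)\le2\pen(P_{\theta,n})+C\zeta_n,\qquad \pen(P_{\theta,n})\le2\pen(P_\theta)+C\zeta_n,\\
 \mmd_k^2(P_{\theta,n},P_\theta)\le C(\pen(P_\theta)+\zeta_n).
\end{gather*}
\item For all $P$ and $\lambda>0$ there is a $\theta^\star$ with
\[
 \mmd_k^2(P_{\theta^\star},P)+\pen(P_{\theta^\star})\le CA(P)+\pen(P).
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Put $G(Q)=\mmd_k^2(Q,P)+\pen(Q)$, and define $G_m$ in the same way with $k_m$. Write $x\preceq y$ if $x\le C(y+\pen(P)+\varepsilon_m+\zeta_n+\delta)$. Apply the first two parts of Lemma \ref{key} with $\tau/2$. The two events do not depend on $P$. On their intersection,
\[
 G(P_{\hat\theta})\preceq G(P_{\hat\theta,n})\preceq G_m(P_{\hat\theta,n})
 \preceq G_m(P_{\theta^\star,n})\preceq G(P_{\theta^\star,n})\preceq G(P_{\theta^\star}).
\]
The first and last steps use Lemma \ref{key}.2 and the triangle inequality, and are trivial for $n=\infty$. The second and fourth use Lemma \ref{key}.1. The middle step uses \eqref{loss} and $L_\lambda(\hat\theta)\le L_\lambda(\theta^\star)+\delta$. Lemma \ref{key}.3 now gives part 1.

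For part 2, replace $\zeta_n$ by $\log(2/\tau)/n$ and omit the first step. The last step involves only the deterministic parameter $\theta^\star$. By the inequalities of McDiarmid and Bernstein, with probability at least $1-\tau/2$,
\[
 \mmd_k^2(P_{\theta^\star,n},P_{\theta^\star})\le\frac{C\log(2/\tau)}n,\quad
 \pen(P_{\theta^\star,n})\le2\pen(P_{\theta^\star})+\frac{C\log(2/\tau)}n .
\]
These bounds take the place of Lemma \ref{key}.2.
\end{proof}

\subsection{Sampling the frequencies}

The next lemma is a version of the entropic descent of \cite{bik} for a general reference measure, with a remainder that adapts to each function.

\begin{lem}\label{descent}
Let $\nu_0$ be a law on a Euclidean space $\mathcal X$, and let $g:\R^d\times\mathcal X\to[-1,1]$ be measurable. Put $f_\rho(\omega)=\int g(\omega,x)\rho(dx)$. With probability at least $1-\tau$, for all laws $\rho$ with $\KL(\rho\|\nu_0)<\infty$, each of the two numbers $m\E[f_\rho(W)^2]$ and $\sum_{l\le m}f_\rho(W_l)^2$ is at most $96$ times the other plus $H(\rho)+72\log(4/\tau)$. Here
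\[
 H(\rho)=\big(48+288\KL(\rho\|\nu_0)\big)\log(8m+2).
\]
\end{lem}

\begin{proof}
Condition on a double sample $W_1,\dots,W_{2m}$. Given $\rho$, start from $\nu=\nu_0$ and run stages $j=1,2,\dots$, with $\eta=2^{-j}$ in stage $j$. As long as there are $l\le2m$ and $s\in\{\pm1\}$ with $s(f_\rho(W_l)-f_\nu(W_l))>\eta$, replace $\nu$ by the law $\nu'\propto e^{s\eta g(W_l,\cdot)}\nu$. By Hoeffding's lemma,
\[
 \KL(\rho\|\nu)-\KL(\rho\|\nu')=s\eta f_\rho(W_l)-\log\int e^{s\eta g(W_l,\cdot)}d\nu\ge\eta^2-\frac{\eta^2}2 .
\]
So stage $j$ ends after a finite number $t_j$ of updates, and $\sum_j4^{-j}t_j\le2\KL(\rho\|\nu_0)$.

Record each update by the letter $(l,s)$ and the end of each stage by a separator. After stage $j$ we have a word $u_j$ of length $|u_j|=j+t_1+\dots+t_j$ over $4m+1$ letters, and
\begin{equation}\label{length}
 \sum_{j\ge1}4^{-j}|u_j|\le\frac49+\frac83\KL(\rho\|\nu_0).
\end{equation}
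Any word $u$ that ends with its $j$th separator determines a law $\nu_u$, without reference to $\rho$, by replaying the updates. Put $B_u=\{l\le2m:|f_{\nu_u}(W_l)|>2\cdot2^{-j}\}$. The stopping rule gives
\begin{equation}\label{sandwich}
 \{l:|f_\rho(W_l)|>3\cdot2^{-j}\}\subset B_{u_j}\subset\{l:|f_\rho(W_l)|>2^{-j}\}.
\end{equation}

For each $l\le m$, let an independent fair coin send one of the indices $l,m+l$ to a first half and the other to a second half. Unconditionally, the halves are two independent i.i.d.\ samples. Let $a_u$ and $a'_u$ count the elements of $B_u$ in the two halves. Each pair contributes to $\E[e^{(a'_u-2a_u)/3}]$ a factor $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, and none of these exceeds $1$. Also $\sum_u(8m+2)^{-|u|}\le1$. Hence, for $x\ge0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{words}
 a'_u\le2a_u+3|u|\log(8m+2)+3x\quad\text{for all }u.
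\end{equation}
For $|f|\le1$ we have
\[
 f^2\le36\sum_{j\ge1}4^{-j}\mathbf 1\{|f|>3\cdot2^{-j}\},\qquad
 \sum_{j\ge1}4^{-j}\mathbf 1\{|f|>2^{-j}\}\le\tfrac43f^2 .
\]
Let $S_\rho$ and $S'_\rho$ be the sums of $f_\rho^2$ over the two halves. Combining the last display with \eqref{length}--\eqref{words}, we see that
\[
 \Delta=\sup_\rho\big(S'_\rho-96S_\rho-H(\rho)\big)
\]
satisfies $\Prob(\Delta>36x)\le e^{-x}$. Thus $\E[e^{\Delta/72}]\le2$. The supremum can be taken over a countable set, since the pairs $(d\rho/d\nu_0,\KL(\rho\|\nu_0))$ lie in the separable space $L_1(\nu_0)\times\R$. By Jensen's inequality, the exponential bound persists when either $S'_\rho$ or $S_\rho$ is replaced by its mean $m\E[f_\rho(W)^2]$. Two applications of Markov's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}.1]
Let $b=b(m)$, let $U$ be the uniform law on $[-1/b,1/b]^d$, and let $\nu_1$ be the product of $d$ standard Cauchy laws. Comparing densities gives
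\[
 \KL(\delta_y*U\|\nu_1)\le d\log\frac{\pi b\,(1+(\|y\|+1)^2)}2\le4d\,(\beta(m)+\log_+\|y\|).
\]
Suppose first that $\ell(P)$ and $\ell(Q)$ are finite. Take $\nu_0=\nu_1\otimes\nu_1$ and $\rho=(P*U)\otimes(Q*U)$. By convexity,
\[
 \KL(\rho\|\nu_0)\le4d\,(2\beta(m)+\ell(P)+\ell(Q)).
\]
Apply Lemma \ref{descent}, with $\tau/3$, to the real and imaginary parts of $(e^{i\omega^\top x}-e^{i\omega^\top y})/2$. The squares of the two functions $f_\rho$ add up to $F=\Phi_U^2|\Phi_P-\Phi_Q|^2/4$. Since $\Phi_U(\omega)\ge\cos1>1/2$ for $\|\omega\|_1\le b$,
\[
 4F(\omega)\le|\Phi_P(\omega)-\Phi_Q(\omega)|^2\le16F(\omega)+4\cdot\mathbf 1\{\|\omega\|_1>b\}.
\]
At $\omega=W$ the indicator has mean at most $1/m$. Its sum $B$ over the sample satisfies $\E[e^B]\le e^2$, so $B\le2+\log(3/\tau)$ with probability at least $1-\tau/3$. This proves both inequalities with $\lambda\ell(P)+\lambda\ell(Q)$ in place of $\pen(P)+\pen(Q)$.

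For general $Q$, move the mass of $\{\|y\|>e^{1/\lambda}\}$ to the origin and call the result $Q^\circ$. Then $\lambda\ell(Q^\circ)\le\pen(Q)$, and $|\Phi_Q-\Phi_{Q^\circ}|^2\le4\pen(Q)^2\le4\pen(Q)$ everywhere. Apply the previous case to $P^\circ,Q^\circ$ and use the triangle inequality.
\end{proof}

\subsection{Sampling the inputs}

\begin{lem}\label{count}
Fix $z_1,\dots,z_n$ and a finite nonempty set $\Gamma\subset\R$. As $\theta$ varies, the array of signs of $N_\theta(z_i)_j-\gamma$, indexed by $i\le n$, $j\le d$ and $\gamma\in\Gamma$, takes at most $\exp(Cp\,(h\log(nwh)+\log|\Gamma|))$ values.
\end{lem}

\begin{proof}
We argue as in \cite{bmm}. For $M\ge p$, any $M$ polynomials of degree at most $r$ in $p$ variables have at most $(8erM/p)^p$ sign vectors in $\{-1,0,1\}^M$ \cite[Corollary 2.1]{gj}. By padding, $(8erM)^p$ is a bound for every $M\ge1$. Once the signs of all earlier pre-activations at all $z_i$ are fixed, the pre-activations of a layer are polynomials in $\theta$ of degree at most $h+1$. Apply the bound $h$ times with $M=nw$ and once with $M=nd|\Gamma|$.
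\end{proof}

\begin{proof}[Proof of Lemma \ref{key}.2]
All quantities in the statement are continuous in $\theta$, so the suprema below are measurable. We may assume $n\ge ph$, since otherwise $\zeta_n\ge\log2$ and the claims are trivial. Put $t_0=h\log n+\beta(n)$ and $v=pt_0/n$.

\emph{The penalties.} Suppose a class of sets picks out at most $\mathcal S$ subsets of any $2n$ points. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} imply the following with probability at least $1-\tau$. For every set in the class, each of its true and empirical probabilities is at most twice the other plus $4\log(8\mathcal S/\tau)/n$.

Consider the sets $\{z:\|N_\theta(z)\|>r\}$ with $r>0$. Rescaling the output layer reduces them to $r=1$, so Lemma \ref{count} gives $\log\mathcal S\le Cpt_0$. Since $\pen(Q)=\int_0^1Q(\|y\|>e^{u/\lambda})\,du$, the first two claims follow. Now add inputs $Z_{n+1},\dots,Z_{2n}$ and put $J_\theta=\pen(P_{\theta,2n})$. The same bound for $2n$ points, integrated over the confidence level, gives
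\begin{equation}\label{ghost}
 \E\sup_\theta\big(J_\theta-2\pen(P_\theta)\big)_+\le Cv .
\end{equation}

\emph{Shells.} Condition on the $2n$ inputs. Let $t_s=2^st_0$, and let $S$ be the least $s\ge0$ with $t_s\ge1/\lambda$. As $1/\lambda\le n$, we have $S\le C\log n$. Put
\[
 B_0=\{\|y\|\le e^{t_0}\},\qquad B_s=\{e^{t_{s-1}}<\|y\|\le e^{t_s}\}\quad(1\le s\le S),
\]
and $\alpha_s=P_{\theta,2n}(B_s)$. The mass outside these sets is at most $J_\theta$. Since $\lambda t_{s-1}<1$ for $1\le s\le S$, we also have $\sum_{s\ge1}\alpha_st_s\le2J_\theta/\lambda$. By Cauchy--Schwarz and the assumption on $\lambda$,
\begin{equation}\label{shell}
 \sum_{s=0}^S\sqrt{\frac{\alpha_spt_s}n}\le\sqrt v+\sqrt{\frac{2SpJ_\theta}{n\lambda}}\le\sqrt v+C\sqrt{J_\theta}.
\end{equation}
Let $[y]$ be obtained by rounding each coordinate of $y$ towards zero to a multiple of $1/(b(n)\sqrt n)$. Put $\varphi_s(y)=\varphi([y])\mathbf 1_{B_s}(y)$. By Lemma \ref{count}, the vector $(\varphi_s(Y_i))_{i\le2n}$ takes at most $e^{Cpt_s}$ values as $\theta$ varies, and it determines $\alpha_s$.

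Fix one such value, and let $\sigma_1,\dots,\sigma_n$ be independent random signs. The vectors $x_i=\varphi_s(Y_i)-\varphi_s(Y_{n+i})$ satisfy $\sum_i\|x_i\|_{\mathcal H}^2\le4n\alpha_s$. By McDiarmid's inequality, $\|\sum_i\sigma_ix_i\|_{\mathcal H}$ exceeds $2\sqrt{n\alpha_s}(1+u)$ with probability at most $e^{-u^2/2}$. A union bound over the values gives random variables $\xi_s\ge0$ with $\Prob(\xi_s>u)\le e^{-pt_s-u^2/2}$ such that, for all $\theta$,
\[
 \Big\|\sum_i\sigma_ix_i\Big\|_{\mathcal H}\le2\sqrt{n\alpha_s}\,\big(C\sqrt{pt_s}+\xi_s\big).
\]
In particular $\E\sum_s\xi_s\le C$. Sum over $s$ and use \eqref{shell}. Rounding adds at most $2\sqrt{5/n}$ to the average, by \eqref{mod}, and the points outside the shells add at most $2J_\theta\le2\sqrt{J_\theta}$. Thus, for all $\theta$,
\[
 \frac1n\Big\|\sum_i\sigma_i(\varphi(Y_i)-\varphi(Y_{n+i}))\Big\|_{\mathcal H}
 \le C\sqrt{J_\theta}+C\sqrt v+\frac2{\sqrt n}\sum_s\xi_s .
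\]

\emph{Removing the second sample.} Exchanging $Z_i$ and $Z_{n+i}$ changes neither $J_\theta$ nor the law of the sample. So, with $P'_{\theta,n}$ denoting the empirical law of the second half,
\[
 \E\sup_\theta\big(\mmd_k(P_{\theta,n},P'_{\theta,n})-C\sqrt{J_\theta}\big)\le C\sqrt v.
\]
By \eqref{ghost} and then Jensen's inequality,
\[
 \E\sup_\theta\big(\mmd_k(P_{\theta,n},P_\theta)-C\sqrt{\pen(P_\theta)}\big)\le C\sqrt v .
\]
Changing one input changes the last supremum by at most $2/n$. McDiarmid's inequality gives the third claim. We use $\tau/2$ for each of the two events.
\end{proof}

\subsection{Approximating the target}\label{app:approx}

Our networks use only the first input coordinate, whose distribution function we denote by $F$. We rely on \cite[Lemma 3.1]{ylw}.

\medskip\noindent
\textbf{Fact (F).} \emph{Let $w\ge7d_0+1$ and $h\ge2$. A continuous piecewise linear map $\R\to\R^{d_0}$ that is constant on its two unbounded pieces is a ReLU network of width $w$ and depth $h$, provided that it has at most $2+(w-d_0-1)\lfloor\frac{w-d_0-1}{6d_0}\rfloor\lfloor\frac h2\rfloor$ breakpoints.}
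\medskip

This number is at least $w^2h/(64d_0)$, because $w-d_0-1\ge3w/4$ and $\lfloor h/2\rfloor\ge h/3$. To use the depth more efficiently, we store many atoms on each linear piece.

\begin{lem}\label{memory}
Let $w\ge100d$, $h\ge4$ and $\eta>0$. Put
\[
 q=\Big\lfloor\frac w{10d}\Big\rfloor,\qquad T=\Big\lfloor\frac h4\Big\rfloor,\qquad M=\Big\lfloor\frac{w^2h}{2000d}\Big\rfloor .
\]
Partition $\R$ into at most $M$ intervals, called cells. Divide each cell into subcells of equal length, leaving the unbounded cells undivided, and assign a point $x_I\in\R^d$ to each subcell $I$. For every cell with $r>1$ subcells, assume that its points lie in $o+\eta\{0,\dots,q^s-1\}^d$ with $rs\le T$. Here $r$, the integer $s\ge1$ and $o\in\R^d$ may depend on the cell. Then some network of width $w$ and depth $h$ equals $x_I$ on each $I$, outside an arbitrarily small neighbourhood of the endpoints of the subcells.
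\end{lem}

\begin{proof}
Consider a cell with $r>1$. For each subcell, write the $j$th coordinate of $(x_I-o)/\eta$ as a block of $s$ digits in base $q$. Concatenate the $r$ blocks from left to right, and let $u_j\in[0,1)$ have these digits after the point, followed by zeros. Let $u_0$ have the digit $1$ at positions $s,2s,\dots,rs$ and zeros elsewhere. Let $v$ increase linearly from $0$ to $r$ across the cell. On an undivided cell $I$, put $u_0=\dots=u_d=0$, $v=1/2$ and $o=x_I$.

After linear interpolation near the endpoints of the cells, $(u_0,\dots,u_d,v,o)\in\R^{2d+2}$ is a piecewise linear function of the input with fewer than $2M$ breakpoints. Since $2M\le w^2\lfloor h/2\rfloor/(64(2d+2))$, Fact (F) realizes it with depth $\lfloor h/2\rfloor$.

Start with $y=0\in\R^d$ and repeat the following step $T$ times. Compute $a_j=\lfloor qu_j\rfloor$ for $0\le j\le d$ and $\chi=\mathbf 1\{0<v<1\}$, and then update
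\[
 u_j\leftarrow qu_j-a_j,\qquad y_j\leftarrow y_j+\chi\,((q-1)y_j+a_j)\quad(j\ge1),\qquad v\leftarrow v-a_0 .
\]
In the interior of the $i$th subcell, $v$ starts in $(i-1,i)$ and drops by one at the end of each block. So $\chi=1$ exactly while the $i$th block is read, and at the end $o+\eta y=x_I$. On an undivided cell, $y$ stays zero and the same identity holds.

Two layers suffice for one step. Since $u_j\in q^{-T}\mathbb Z\cap[0,1)$, each indicator in $a_j=\sum_{i=1}^{q-1}\mathbf 1\{u_j\ge i/q\}$ agrees with a difference of two ReLUs. Four ReLUs compute $\chi$ unless $v$ lies in an arbitrarily small neighbourhood of an integer, which happens only near the endpoints of the subcells. In the second layer, we use $\chi x=(x-q^{T+1}(1-\chi))_+$ for $0\le x\le q^{T+1}$. Carrying the $3d+2$ state variables takes two units each. The width is therefore at most $2q(d+1)+6d+8\le w$, and the total depth is $\lfloor h/2\rfloor+2T\le h$. Any remaining layers copy the last hidden layer.
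\end{proof}

We also need a property of a log-concave density $f=F'$. The function $g=f\circ F^{-1}$ is positive and concave on $(0,1)$, since its derivative $(\log f)'\circ F^{-1}$ is nonincreasing. Hence $g(u)/u$ is nonincreasing and $g(u)/(1-u)$ is nondecreasing. For integers $1\le j\le M_0-2$, it follows that
\begin{equation}\label{logconc}
 f\text{ varies by a factor of at most $2$ on }\big[F^{-1}(\tfrac j{M_0}),F^{-1}(\tfrac{j+1}{M_0})\big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{key}.3]
Suppose that $\R$ is partitioned into finitely many intervals $I$ with input probabilities $\mu_I$. Let $x_I$ be independent random points with $\sum_I\mu_I\,\mathrm{Law}(x_I)=P'$. Then $Q=\sum_I\mu_I\delta_{x_I}$ satisfies $\E[\mmd_k^2(Q,P')]\le\sum_I\mu_I^2$ and $\E[\pen(Q)]=\pen(P')$. So some realization has
\begin{equation}\label{maurey}
 2\mmd_k^2(Q,P')+\pen(Q)\le2\sum_I\mu_I^2+\pen(P').
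\end{equation}
If networks reproduce the step function with values $x_I$ outside sets of arbitrarily small probability, their laws approach $Q$ in total variation. Both terms on the left are continuous for this convergence.

Take $P'=P$ and $\lfloor w^2h/(128d)\rfloor+1$ intervals of equal probability. Fact (F) and \eqref{maurey} prove the claim with $A(P)=d/(w^2h)$.

Now let Assumption \ref{a2} hold. We may assume $h\ge4$ and $\ell(P)<\infty$, since otherwise the bound just proved suffices. Take $q,T,M$ from Lemma \ref{memory} and $\eta=1/(wh\,b(w^2h^2))$. Let $P'$ be the image of $P$ under rounding towards zero to $\eta\mathbb Z^d$. Then $\pen(P')\le\pen(P)$, and \eqref{mod} gives $\mmd_k^2(P,P')\le5/(w^2h^2)$.

For $x\in\eta\mathbb Z^d$, let $s(x)$ be the least integer $s\ge1$ with $2\|x\|/\eta<q^s$. All points with $s(x)=s$ lie in $o+\eta\{0,\dots,q^s-1\}^d$, where each coordinate of $o$ is $-\eta\lfloor q^s/2\rfloor$. Moreover,
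\[
 \int s(x)\,P'(dx)\le\bar s:=1+\frac{\ell(P)+\log(2/\eta)}{\log q}.
\]
Split $P'$ into strata $s=1,\dots,T+1$ according to the value of $\min\{s(x),T+1\}$, and let $\alpha_s$ be their masses. Put $r_s=\max\{1,\lfloor T/s\rfloor\}$, so that $1/r_s\le2s/T$. Put also
\[
 M_0=\lfloor M/3\rfloor\ge h,\qquad K=M_0T/(2\bar s).
\]

Cut $(0,1)$ into consecutive intervals of lengths $\alpha_s$. Cut the $s$th of them into $\lceil\alpha_sK/r_s\rceil$ equal parts, and cut again at all multiples of $1/M_0$. The number of pieces is at most
\[
 T+M_0+\sum_s\alpha_sK/r_s\le T+2M_0\le M.
\]
Their images under $F^{-1}$ are our cells, with the two extreme ones extended to half-lines. A cell of stratum $s$ has probability at most $r_s/K$.

Cells that come from $(0,1/M_0)$ or $(1-1/M_0,1)$ remain undivided. Together they contribute at most $2/M_0^2\le1/K$ to $\sum_I\mu_I^2$. Every other cell of stratum $s$ is divided into $r_s$ subcells, and each of these has probability at most $2/K$ by \eqref{logconc}. Therefore
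\[
 \sum_I\mu_I^2\le\frac3K\le\frac{Cd\bar s}{w^2h^2}.
\]
Draw each $x_I$ from $P'$ conditioned on the stratum of $I$. Lemma \ref{memory} applies to every realization, so \eqref{maurey} and the triangle inequality give a network with
\[
 \mmd_k^2(P_{\theta^\star},P)+\pen(P_{\theta^\star})\le\frac{Cd\bar s}{w^2h^2}+\pen(P).
\]
Finally, $\log q\ge\frac13\log(w/d)$, and so $\bar s\le C(\ell(P)+\beta(w^2h^2)+\log(wh))/\log(w/d)$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

For parts 1 and 2, let $\mathcal G=[0,R]^d\cap\sqrt R\,\mathbb Z^d$. This grid has $N\ge R^{d/2}$ points. By Assumption \ref{a3},
\[
 \gamma:=\sup\{|k(x,y)|:\|x-y\|\ge\sqrt R/2\}\le2R^{-1/(2\kappa)} .
\]
For all $v\in\R^{\mathcal G}$ we have
\begin{equation}\label{gram}
 \Big\|\sum_{x\in\mathcal G}v_x\varphi(x)\Big\|_{\mathcal H}^2\ge\|v\|_2^2-\gamma\|v\|_1^2 .
\end{equation}

\begin{proof}[Proof of part 1]
By the Garnaev--Gluskin theorem \cite{gg}, every subspace of $\R^N$ of codimension at most $M<N$ contains a vector $v\ne0$ with
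\[
 \|v\|_2^2\ge c\|v\|_1^2\min\{1,\log(eN/M)/M\}.
\]
Require that $\sum_xv_x=0$, and that $\sum_xv_xe^{i\omega^\top x}=0$ at the $m$ given frequencies. These are $M=2m+1$ real conditions, and $M\le\sqrt N$ if $C$ is large. We obtain $v$ with $\|v\|_1=2$ and $\|v\|_2^2\ge c\min\{1,d\log(R)/m\}\ge c/m$. The positive and negative parts of $v$ are laws $P,Q\in\mathcal P_R$. Since $\gamma\le2m^{-C/2}$, the first claim follows from \eqref{gram} for large $C$.

For the second claim, fix distinct $x_0,\dots,x_{4m}\in\mathcal G$, and let $U$ be uniform on $[0,1]^{4m}$. Let $P$ put mass $U_j/(4m)$ at $x_j$ for $j\ge1$, and the remaining mass at $x_0$. Condition on the frequencies and on any randomness of the estimator. The observations are then a function of $\Pi U$ for an orthogonal projection $\Pi$ of rank $2m$. Define $\sigma$ by $2m\sigma^2=\E\|U-\E[U\mid\Pi U]\|_2^2$.

The best estimate of $\int\varphi\,dP$ in mean square is its conditional mean. Since $(4m+1)\gamma\le1/2$, inequality \eqref{gram} bounds the Bayes risk from below by $\frac12(4m)^{-2}\cdot2m\sigma^2$. Write $\mathsf H$ for differential entropy. Gaussian laws maximize it for a given second moment, so
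\[
 0=\mathsf H(U)=\mathsf H(\Pi U)+\mathsf H(U-\Pi U\mid\Pi U)\le m\log\frac{2\pi e}{12}+m\log(2\pi e\sigma^2).
\]
Hence $\sigma^2\ge12/(2\pi e)^2$, and the Bayes risk is at least $c/m$.
\end{proof}

\begin{proof}[Proof of part 2]
For an absolute constant $C_1\ge1$ chosen below, put
\[
 K=\Big\lceil C_1\frac pd\max\Big\{1,\frac{h\log(wh)}{\log R}\Big\}\Big\rceil\le4C_1w^2h^2,\qquad n=128K .
\]
Once $C_1$ is fixed, a large exponent in the condition on $R$ ensures that $\gamma\le1/(4K)$, $K^2\le N/4$ and $4n\le\sqrt N$. For $a=(x_1,\dots,x_K)\in\mathcal G^K$, let $P_a=K^{-1}\sum_j\delta_{x_j}$. The cube of a grid point $x$ is the set $\{y:\|y-x\|<\sqrt R/2\}$. These cubes are disjoint.

Suppose that the $x_j$ are distinct, and that a law $Q$ gives no mass to the cubes of $K'\ge K/2$ of them. Let $g$ be the sum of $\varphi(x_j)$ over these $K'$ points. Then $\|g\|_{\mathcal H}^2\le2K'$ and $\int g\,d(P_a-Q)\ge K'(1/K-2\gamma)\ge K'/(2K)$. Hence
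\begin{equation}\label{miss}
 \mmd_k(Q,P_a)\ge1/(4\sqrt K).
\end{equation}

Assume that for every $a$ there is a $\theta_a$ with $\mmd_k(P_{\theta_a},P_a)<1/(8\sqrt K)$. Draw $a$ uniformly, and draw $Z_1,\dots,Z_n$ independently of it. The $x_j$ are distinct with probability at least $3/4$. Since $\E[\mmd_k^2(P_{\theta_a,n},P_{\theta_a})]\le1/n$, we have $\mmd_k(P_{\theta_a,n},P_{\theta_a})\le1/(8\sqrt K)$ with probability at least $1/2$. So, by \eqref{miss}, the following event $E$ has probability at least $1/4$: the $n$ outputs of some network meet the cubes of at least $K/2$ of the $x_j$.

Now condition on the inputs. For each $\theta$, the grid points whose cubes are met form a set of at most $n$ elements. By Lemma \ref{count}, there are at most $\exp(Cp\,(h\log(nwh)+\log R))$ such sets. A given one contains at least $K/2$ of the $x_j$ with probability at most $2^K(n/N)^{K/2}\le R^{-dK/8}$. With $D=\max\{\log R,h\log(wh)\}$, this yields
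\[
 \Prob(E)\le\exp\big(pD\,(C(1+\log C_1)-C_1/8)\big),
\]
where $C$ does not depend on $C_1$. For large $C_1$ the right-hand side is below $1/4$, a contradiction. Thus some $a$ satisfies $\inf_\theta\mmd_k^2(P_\theta,P_a)\ge1/(64K)$, and the claim follows from $p\le2w^2h$.
\end{proof}

\begin{proof}[Proof of part 3]
We use only the first output coordinate, so let $M$ and $T$ be as in Lemma \ref{memory} with $d=1$. Choose integers $M_1\le M-3$ and $r\le T$ such that $K=M_1r$ lies between $K_0/2$ and $K_0:=\min\{(M-3)T,n/16\}$. Divide $[F^{-1}(1/8),F^{-1}(1/4)]$ into $M_1$ cells of equal length, each with $r$ subcells. By \eqref{logconc}, the probabilities $\mu_I$ of the subcells lie in $[\frac1{16K},\frac1{4K}]$. In particular, $n\mu_I\ge1$.

Let $\hat\mu_I$ be the empirical probabilities. Let $S$ be the union of the subcells with $\hat\mu_I>\mu_I$, and put $\Delta=\sum_I(\hat\mu_I-\mu_I)_+$. The fourth central moment of $n\hat\mu_I$ is at most five times its squared variance. H\"older's inequality therefore gives $\E(\hat\mu_I-\mu_I)_+\ge c\sqrt{\mu_I/n}$, and so $\E\Delta\ge c\sqrt{K/n}$. The Efron--Stein inequality gives $\operatorname{Var}\Delta\le1/n$. By the inequalities of Chebyshev and Dvoretzky--Kiefer--Wolfowitz, with probability at least $1/2$,
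\[
 \Delta\ge c\sqrt{K/n}-2/\sqrt n\qquad\text{and}\qquad\sup_t|\hat F(t)-F(t)|\le2/\sqrt n,
\]
where $\hat F$ is the empirical distribution function.

On this event, $S$ contains fewer than $n/2$ inputs, while more than $n/2$ lie to the right of $F^{-1}(1/4)$. Choose $t>F^{-1}(1/4)$, different from all inputs, so that $S\cup(t,\infty)$ contains exactly $n/2$ of them. The true probability of this set is at most $1/2-\Delta+2/\sqrt n$. Since $K$ exceeds a large absolute constant, this is at most $1/2-c\sqrt{K/n}$.

By Lemma \ref{memory}, some network $N_{\hat\theta}$ equals $e_1\mathbf 1_{S\cup(t,\infty)}$ outside a set of arbitrarily small probability that contains no training input. Then $P_{\hat\theta,n}=P$, and $\pen(P)=0$. By \eqref{loss}, $\hat\theta$ is a $\frac1{n-1}$-minimizer of $L$ and of $L_\lambda$. On the other hand,
\[
 \mmd_k^2(P_{\hat\theta},P)\ge c\,\frac Kn\,\|\varphi(e_1)-\varphi(0)\|_{\mathcal H}^2=2c\,\frac Kn\,(1-k(0,e_1)),
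\]
and $K\ge c\min\{w^2h^2,n\}$.
\end{proof}

\end{document}
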